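# Dimension Independent Private Learning of Lipschitz Link Models is Equivalent to Gaussian Denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain and Thakurta (2014) showed that Gaussian noise makes a linear predictor differentially private at a cost in risk that does not grow with the dimension. We ask: *which non-linear models share this property, and can any private algorithm do substantially better than adding Gaussian noise?*

We study all models $A\mapsto\Psi(A\theta)$, where $\theta$ lies in the unit ball of $\mathbb R^p$, the input $A$ ranges over all $k\times p$ matrices of operator norm at most one, and $\Psi$ is any 1-Lipschitz map into a Euclidean space. No convexity is assumed, and algorithms may output arbitrary predictors. The answer is governed by the signal-to-noise ratio $S$ needed to estimate $\Psi(z)$ from a Gaussian observation of $z$.

The following statements hold at accuracy $\alpha$, for $\epsilon\le1$, $p\gtrsim k/\alpha^2$ and $\delta\lesssim\alpha^4/n^2$, up to constant factors in the accuracy and $\mathrm{poly}(1/\alpha)$ factors in the sample size $n$.

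- For releasing a model whose parameter is the empirical mean, Gaussian output perturbation followed by denoising is optimal among all $(\epsilon,\delta)$-private algorithms, provided $\log(1/\delta)\le n\epsilon$.
- Agnostic learning takes $S/\epsilon$ examples under pure privacy, and between $\sqrt S/\epsilon$ and $S/\epsilon$ under approximate privacy.

Consequently, a family of such models is privately learnable independently of the dimension exactly when it is uniformly approximable by norm-bounded polynomial kernel models.

## 1. Introduction

Private risk minimization generally pays a polynomial price in the dimension (Bassily et al., 2014). Jain and Thakurta (2014) identified an important exception. Suppose we publish $\theta_{priv}=\widehat\theta+\sigma g$, where $\widehat\theta$ is a regularized minimizer and $g$ is standard Gaussian. The noise has norm about $\sigma\sqrt p$, yet it moves a linear prediction $\langle\theta_{priv},x\rangle$ by only about $\sigma\|x\|$. This gives dimension independent risk bounds for generalized linear models (GLMs).

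Many models take a large number of linear measurements of the parameter and combine them non-linearly. For example, a convolutional unit applies a filter $\theta$ to $k$ patches, which form the rows of a matrix $A$, and pools the responses into $\Psi(A\theta)$. Now the noise in $A\theta_{priv}$ can have norm $\sigma\sqrt k$, and the linear argument fails.

One remedy is to *denoise*, that is, to estimate $\Psi(A\widehat\theta)$ from $A\theta_{priv}$ as well as possible. But a private algorithm has many other options. It could publish noisy tensor powers of $\widehat\theta$, a hash, the output of a stability test, or a summary designed for $\Psi$. We show that, up to factors depending only on the accuracy, none of these helps.

Let $S$ denote the smallest value of $1/\sigma^2$ at which $\Psi(z)$ can be estimated to the desired accuracy from $z+\sigma g$, uniformly over the unit ball. This is a classical statistical quantity whose definition does not involve privacy.

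**Our contributions.**

1. *A lower bound for every Lipschitz link and every private algorithm* (Theorem 3). If $p\gtrsim k/\alpha^2$ and $\delta\lesssim\alpha^4/n^2$, then releasing or learning the model to accuracy $\alpha$ requires
$$1+n\epsilon+\frac{(n\epsilon)^2}{\log(1/\delta)}\ \gtrsim\ \alpha^{14}\,S,$$
with $S$ taken at accuracy $4\alpha$.

2. *Optimality of two simple algorithms* (Corollary 1). Up to the dependence on $\alpha$, this bound is met for model release by output perturbation with denoising, when $\log(1/\delta)\le n\epsilon$. For learning under pure privacy it is met by the exponential mechanism with a Gaussian prior.

3. *A characterization of dimension independence* (Theorem 5). A family of links has dimension independent private risk bounds if and only if its members are uniformly approximable by polynomials of bounded degree and bounded Frobenius norm. Such a polynomial is a norm-bounded linear model in a lifted space. So, among these models, the linear setting of Jain and Thakurta accounts for every case of dimension independence.

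4. *A comparison theorem* (Theorem 4). This is the main technical result. It says that $B$ nats of *arbitrary* information about a Gaussian parameter are worth no more than a Gaussian observation with signal-to-noise ratio $O(B)$, for estimating any bounded function of its random linear measurements. The implied constant depends only on the accuracy.

The upper bounds use standard tools, and the new content is the lower bound. Our results concern sample complexity only, since an optimal denoiser need not be efficiently computable.

**Organization.** Section 2 discusses earlier work and Section 3 defines the problems. Section 4 gives the algorithms, Section 5 the lower bound, and Section 6 the characterization and examples. Proofs are in the appendices.

## 2. Related Work

**Dimension independent bounds.** Output perturbation for risk minimization is due to Chaudhuri et al. (2011), and its dimension independent analysis to Jain and Thakurta (2014). Song et al. (2021) and Arora et al. (2022) obtained essentially tight rates for convex GLMs. Ma et al. (2022) and Li et al. (2022) gave sufficient conditions for other convex losses, in terms of the Hessian trace and restricted Lipschitz constants. Bassily et al. (2022) proved private margin bounds. These works treat particular classes or give sufficient conditions. We give a necessary and sufficient condition that covers non-convex models and arbitrary output predictors.

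**Optimality of Gaussian noise.** Nikolov and Tang (2024) prove near-optimality of Gaussian noise among *unbiased* mean estimators. Wei et al. (2026) prove asymptotic optimality among *spherical additive* mechanisms. Our comparison is coarser in the accuracy, but it places no restriction on the mechanism and holds for every Lipschitz link.

**Communication.** Feldman and Xiao (2015) connected pure private learning with one-way communication. Two special cases of our comparison have known counterparts there. The case $k=1$ corresponds to estimating a correlation (Hadar et al., 2019). The case $\Psi(z)=\|z\|$ corresponds to the square-root bound for the one-way vector-in-subspace problem (Gavinsky et al., 2007; Gosset and Smolin, 2019). We know of no earlier result for general $\Psi$.

**Techniques.** The privacy step builds on fingerprinting and score attacks (Bun et al., 2014; Dwork et al., 2015; Cai et al., 2020), on record duplication (Steinke and Ullman, 2016), and on a Hilbert–Schmidt bound for the Stein equation (Chatterjee and Meckes, 2008). The comparison theorem adapts ideas from mean-field inference: interpolation (Guerra and Toninelli, 2002; Barbier and Macris, 2019), its formulation as a first-order differential equation (Mourrat, 2020), and the control of posterior covariances by a Gaussian side channel (Eldan, 2020; El Alaoui and Montanari, 2022).

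## 3. Problem Formulation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix or tensor. The unit ball of $\mathbb R^k$ is $\mathbb B^k$. The standard Gaussian measure is $\gamma$, and $g,g'$ denote independent standard Gaussian vectors.

An algorithm $\mathcal M$ is *$(\epsilon,\delta)$-differentially private* if
$$\Pr[\mathcal M(\mathcal D)\in E]\le e^\epsilon\Pr[\mathcal M(\mathcal D')\in E]+\delta$$
for all events $E$ and all data sets $\mathcal D,\mathcal D'$ of size $n$ that differ in one record. Throughout, $0<\epsilon\le1$.

A *link* is a 1-Lipschitz map $\Psi:\mathbb B^k\to\mathbb R^m$ with $\Psi(0)=0$. Its values lie in $\mathbb B^m$. Let
$$\mathcal X=\{A\in\mathbb R^{k\times p}:\|A\|_{op}\le1\}.$$
The *link model* with parameter $\theta\in\mathbb B^p$ is the map $A\mapsto\Psi(A\theta)$ on $\mathcal X$. GLM predictors are the case $k=1$.

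An algorithm may output any predictor $h:\mathcal X\to\mathbb R^m$, with $h(A)$ jointly measurable in the output and in $A$. Projection onto $\mathbb B^m$ never increases the errors below, so we take all predictors and estimators to be $\mathbb B^m$-valued.

**Model release.** The records are vectors in $\mathbb B^p$, and $\widehat\theta(\mathcal D)$ is their mean. This is the simplest regularized minimizer, arising from a linear loss and the regularizer $\frac12\|\theta\|^2$. Define
$$\mathrm{Rel}_\Psi(n,\epsilon,\delta)=\inf_{\mathcal M}\ \sup_{\mathcal D,\ A\in\mathcal X}\ \mathbb E_{h\sim\mathcal M(\mathcal D)}\big\|h(A)-\Psi(A\widehat\theta(\mathcal D))\big\|.$$

**Agnostic learning.** The records are i.i.d. from a distribution $P$ on $\mathcal X\times\mathbb B^m$. Let $\mathcal L_P(h)=\mathbb E_{(A,y)\sim P}\|h(A)-y\|$, and define
$$\mathrm{Lrn}_\Psi(n,\epsilon,\delta)=\inf_{\mathcal M}\ \sup_P\Big[\mathbb E\,\mathcal L_P(h)-\min_{\theta\in\mathbb B^p}\mathcal L_P\big(A\mapsto\Psi(A\theta)\big)\Big].$$
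Both infima range over all $(\epsilon,\delta)$-private algorithms. The dependence on $p$ is left implicit.

**Gaussian denoising.** Define
$$\mathrm{Den}_\Psi(\sigma)=\inf_{\psi:\mathbb R^k\to\mathbb B^m}\ \sup_{z\in\mathbb B^k}\mathbb E\|\psi(z+\sigma g)-\Psi(z)\|,\qquad S_\Psi(\alpha)=\inf\{\sigma^{-2}:\mathrm{Den}_\Psi(\sigma)\le\alpha\}.$$
By Jensen's inequality, randomized estimators do no better than deterministic ones. Hence $\mathrm{Den}_\Psi$ is non-decreasing. The infimum over $\psi$ is attained, because the objective is convex and lower semicontinuous on a weakly compact convex subset of $L^2(\mathcal N(0,\sigma^2I))$. We write $\psi_\sigma$ for an optimal denoiser.

## 4. Private Algorithms from Denoisers

To each $w\in\mathbb R^p$ we associate the predictor
$$h_w(A)=\mathbb E_{g'}\,\psi_\sigma\big(Aw+\sigma(I-AA^\top)^{1/2}g'\big).\tag{1}$$
When $w$ is a Gaussian perturbation of a parameter, the added term makes the noise seen by the denoiser isotropic.

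### 4.1. Output Perturbation with Denoising

**Theorem 1 (Privacy and utility of output perturbation).** *Let $0<\delta\le1/2$ and $\sigma=\frac{4\sqrt{\log(1/\delta)}}{n\epsilon}$. The algorithm that computes $\theta_{priv}=\widehat\theta+\sigma g$ and outputs $h_{\theta_{priv}}$ is $(\epsilon,\delta)$-private. Its release error is at most $\mathrm{Den}_\Psi(\sigma)$.*

The proof uses only that $\widehat\theta\in\mathbb B^p$ has sensitivity at most $2/n$, so it applies to other regularized minimizers after rescaling $\sigma$. The vector $\theta_{priv}$ does not depend on $\Psi$, so one release serves all links.

### 4.2. Private Learning by Sampling

The empirical risk of a link model need not be convex, and its minimizer need not be stable. For learning we therefore use the exponential mechanism (McSherry and Talwar, 2007).

Let $\widehat{\mathcal L}(w)$ be the empirical risk of $h_w$, and let $\beta=\min\{n\epsilon/4,\sqrt n/\sigma\}$. Draw $w$ with density proportional to $e^{-\beta\widehat{\mathcal L}(w)}$ relative to $\mathcal N(0,\sigma^2I)$, and output $h_w$.

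**Theorem 2 (Privacy and utility of sampling).** *For every $\sigma>0$, this algorithm is $(\epsilon,0)$-private. Its expected excess risk is at most*
$$\mathrm{Den}_\Psi(\sigma)+\frac{2}{\sigma^2n\epsilon}+\frac1{\sigma\sqrt n}.$$

## 5. A Lower Bound for All Private Algorithms

**Theorem 3 (Main theorem).** *Let $\Psi$ be any link. Let $0<\eta\le1/8$, $p\ge k/\eta^2$ and $0\le\delta\le\eta^4/n^2$. Put*
$$I_*=1+n\epsilon+\frac{(n\epsilon)^2}{\log(1/\delta)},$$
*where the last term is zero if $\delta=0$. Then*
$$\min\big\{\mathrm{Rel}_\Psi(n,\epsilon,\delta),\ \mathrm{Lrn}_\Psi(n,\epsilon,\delta)\big\}\ \ge\ \frac12\,\mathrm{Den}_\Psi\Big(\frac{\eta^7}{3\sqrt{I_*}}\Big)-50\eta.$$

The condition on $\delta$ does not involve $k$ or $p$. This lets us send the dimensions to infinity with $n$ and $\delta$ fixed.

**Corollary 1.** *Let $0<\alpha\le1$ and $\eta=\alpha/50$. Assume $p\ge k/\eta^2$ and $\delta\le\eta^4/n^2$. The following hold with absolute constants $c,C>0$.*

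1. *Suppose $\delta>0$, $\log(1/\delta)\le n\epsilon$, and some $(\epsilon,\delta)$-private algorithm has release error at most $\alpha$ with $n$ records. Then output perturbation with denoising has release error at most $4\alpha$ with any $n'\ge C\alpha^{-7}n$ records.*
2. *The least $n$ with $\mathrm{Lrn}_\Psi(n,\epsilon,0)\le\alpha$ satisfies*
$$c\,\alpha^{14}S_\Psi(4\alpha)\ \le\ 1+n\epsilon\ \le\ C\alpha^{-2}\big(1+S_\Psi(\alpha/2)\big).$$
3. *If $\mathrm{Lrn}_\Psi(n,\epsilon,\delta)\le\alpha$, then $1+n\epsilon\ge c\,\alpha^7\sqrt{S_\Psi(4\alpha)}$.*

*Proof.* By Theorem 3, error at most $\alpha$ implies $\mathrm{Den}_\Psi(\eta^7/(3\sqrt{I_*}))\le4\alpha$. Hence $S_\Psi(4\alpha)\le9I_*\eta^{-14}$.

In part 1 we have $I_*\le3(n\epsilon)^2/\log(1/\delta)$, so Theorem 1 gives the claim once $n'\ge21\eta^{-7}n$. In part 2 we have $I_*=1+n\epsilon$, and the upper bound is Theorem 2 with $\sigma^{-2}=1+S_\Psi(\alpha/2)$. Part 3 uses $I_*\le(1+n\epsilon)^2$. ☐

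The proof of Theorem 3 has two steps. First, we generate the data from noisy copies of a Gaussian vector. We show that a private output carries at most $I_*\cdot\mathrm{poly}(1/\eta)$ nats about any one copy $x$, outside an event of small probability. Second, we show that this information, whatever its form, is no more useful than a Gaussian observation.

To state the second step, let $\Gamma$ be a $k\times p$ standard Gaussian matrix. For $z\in\mathbb B^k$ and $x\in\mathbb R^p$, put
$$G(x,z)=zx^\top+(I-zz^\top)^{1/2}\,\Gamma.\tag{2}$$
If $x\sim\gamma$, then $G$ is a standard Gaussian matrix for every $z$, while $Gx/p\approx z$ for large $p$. So $G$ alone reveals nothing about $z$, and $G$ together with $x$ nearly determines it. Partial knowledge of $x$ is described by a posterior density $F$. Write $\mathrm{mmse}(f\mid O)=\mathbb E\|f(z)-\mathbb E[f(z)\mid O]\|^2$.

**Theorem 4 (Comparison with the Gaussian channel).** *Let $0<\eta\le1/8$ and $T\ge B>0$. Let $z$ have a finitely supported law with $\|z\|^2\le1-3\eta$, and let $f$ be any function of $z$ with values in a Euclidean unit ball. Let $x$ have a density $F$ relative to $\gamma$ with $\sup F\le e^B\inf F$. If $z,x,\Gamma,g$ are independent, then for all $k$ and $p$,*
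$$\mathrm{mmse}\big(f\mid G(x,z)\big)\ \ge\ \mathrm{mmse}\big(f\mid z+g/\sqrt T\big)-\frac{27}{\eta^2}\sqrt{\frac BT}.$$

The proof gradually removes the observation $G$ and replaces it by a direct observation of part of $x$. At the end of this path the observer knows only about $x$, which is independent of $z$. A Gaussian side observation of $z$ ensures that little is lost along the way. The error term depends on $B$ and $T$ only through $B/T$, which is why parts 1 and 2 of Corollary 1 are tight in $S_\Psi$.

## 6. Which Models are Dimension Independent?

**Theorem 5 (Characterization).** *Let $\mathcal F$ be any family of links, in which $k$ and $m$ may vary. Fix $\epsilon\in(0,1]$ and a sequence $0\le\delta_n\le n^{-3}$. The following are equivalent.*

*(a) $\sup_{\Psi\in\mathcal F}\sup_p\mathrm{Lrn}_\Psi(n,\epsilon,\delta_n)\to0$ as $n\to\infty$.*

*(b) $\sup_{\Psi\in\mathcal F}\mathrm{Den}_\Psi(\sigma)\to0$ as $\sigma\to0$.*

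*(c) For every $\alpha>0$ there are $d,\Lambda<\infty$ such that each $\Psi\in\mathcal F$ is within $\alpha$, uniformly on $\mathbb B^k$, of a polynomial $\sum_{r=0}^dc_r(z^{\otimes r})$. Here each $c_r:(\mathbb R^k)^{\otimes r}\to\mathbb R^m$ is linear with Frobenius norm at most $\Lambda$.*

Under (c),
$$\Psi(A\theta)\approx\sum_{r\le d}(c_r\circ A^{\otimes r})(\theta^{\otimes r}).$$
The right side is linear in the lifted parameter $(\theta^{\otimes r})_{r\le d}$. Both this parameter and the lifted features have norms bounded independently of $k$, $m$ and $p$. The theorem also shows that pure and approximate privacy allow dimension independence for the same families.

When dimension independence fails, $S_\Psi$ measures by how much. We illustrate this with three pooling operations. The estimates are of a classical kind (Ingster and Suslina, 2003; Lepski et al., 1999), and we include short proofs.

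**Proposition 1.** *Fix a sufficiently small $\alpha>0$ and let $k\to\infty$. With constants depending on $\alpha$:*

| Pooling | $\Psi(z)$ | $S_\Psi(\alpha)$ |
|---|---|---|
| Max | $\lVert z\rVert_\infty$ | $\Theta(\log k)$ |
| Euclidean | $\lVert z\rVert$ | $\Theta(\sqrt k)$ |
| ReLU average | $k^{-1/2}\sum_i\max(z_i,0)$ | $\Omega(k/\log k)$ and $O(k)$ |

Take a small constant accuracy and $p\ge Ck$ for a large constant $C$. By Corollary 1, the last column divided by $\epsilon$ is then the sample complexity of learning under pure privacy. The three links have the same Lipschitz constant, yet their costs range from logarithmic to almost linear in $k$.

## 7. Discussion

For link models, the effect of the dimension on private prediction reduces to a question about estimating a functional in Gaussian noise. Every lower bound for that statistical problem now gives a lower bound against all private algorithms.

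Three limitations remain. The powers of $\alpha$ are not optimized, so we do not obtain sharp rates as $\alpha\to0$. For agnostic learning with $\delta>0$, our bounds $\sqrt S/\epsilon$ and $S/\epsilon$ are only polynomially related. Finally, the lower bound uses dense random feature matrices, and restricted sets of inputs may be easier.

## References

- Arora, R., Bassily, R., Guzmán, C., Menart, M., and Ullah, E. Differentially private generalized linear models revisited. *NeurIPS*, 2022.
- Barbier, J. and Macris, N. The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference. *Probab. Theory Relat. Fields*, 2019.
- Bassily, R., Mohri, M., and Suresh, A. T. Differentially private learning with margin guarantees. *NeurIPS*, 2022.
- Bassily, R., Smith, A., and Thakurta, A. Private empirical risk minimization: efficient algorithms and tight error bounds. *FOCS*, 2014.
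- Bun, M., Ullman, J., and Vadhan, S. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.
- Cai, T. T., Wang, Y., and Zhang, L. The cost of privacy in generalized linear models: algorithms and minimax lower bounds. arXiv:2011.03900, 2020.
- Catoni, O. *PAC-Bayesian Supervised Classification*. IMS, 2007.
- Chatterjee, S. and Meckes, E. Multivariate normal approximation using exchangeable pairs. *ALEA*, 2008.
- Chaudhuri, K., Monteleoni, C., and Sarwate, A. D. Differentially private empirical risk minimization. *JMLR*, 2011.
- Dwork, C. and Roth, A. *The Algorithmic Foundations of Differential Privacy*. 2014.
- Dwork, C., Smith, A., Steinke, T., Ullman, J., and Vadhan, S. Robust traceability from trace amounts. *FOCS*, 2015.
- El Alaoui, A. and Montanari, A. An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*, 2022.
- Eldan, R. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Relat. Fields*, 2020.
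- Feldman, V. and Xiao, D. Sample complexity bounds on differentially private learning via communication complexity. *SIAM J. Comput.*, 2015.
- Gavinsky, D., Kempe, J., Kerenidis, I., Raz, R., and de Wolf, R. Exponential separations for one-way quantum communication complexity, with applications to cryptography. *STOC*, 2007.
- Gosset, D. and Smolin, J. A compressed classical description of quantum states. *TQC*, 2019.
- Guerra, F. and Toninelli, F. L. The thermodynamic limit in mean field spin glass models. *Commun. Math. Phys.*, 2002.
- Hadar, U., Liu, J., Polyanskiy, Y., and Shayevitz, O. Communication complexity of estimating correlations. *STOC*, 2019.
- Ingster, Y. and Suslina, I. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
- Jain, P. and Thakurta, A. (Near) dimension independent risk bounds for differentially private learning. *ICML*, 2014.
- Lepski, O., Nemirovski, A., and Spokoiny, V. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields*, 1999.
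- Li, X., Liu, D., Hashimoto, T., Inan, H. A., Kulkarni, J., Lee, Y. T., and Thakurta, A. When does differentially private learning not suffer in high dimensions? *NeurIPS*, 2022.
- Ma, Y.-A., Marinov, T. V., and Zhang, T. Dimension independent generalization of DP-SGD for overparameterized smooth convex optimization. arXiv:2206.01836, 2022.
- McSherry, F. and Talwar, K. Mechanism design via differential privacy. *FOCS*, 2007.
- Mourrat, J.-C. Hamilton–Jacobi equations for finite-rank matrix inference. *Ann. Appl. Probab.*, 2020.
- Nikolov, A. and Tang, H. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. *ITCS*, 2024.
- Schoenberg, I. J. Metric spaces and positive definite functions. *Trans. AMS*, 1938.
- Song, S., Steinke, T., Thakkar, O., and Thakurta, A. Evading the curse of dimensionality in unconstrained private GLMs. *AISTATS*, 2021.
- Steinke, T. and Ullman, J. Between pure and approximate differential privacy. *J. Privacy and Confidentiality*, 2016.
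- Wei, Y., Bienstock, A., and Polychroniadou, A. Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. arXiv:2606.08681, 2026.

## A. Proofs for the Private Algorithms

Both utility guarantees rest on one observation.

**Lemma 1.** *If $\theta\in\mathbb B^p$, $A\in\mathcal X$ and $w=\theta+\sigma g$, then $\mathbb E\|h_w(A)-\Psi(A\theta)\|\le\mathrm{Den}_\Psi(\sigma)$.*

*Proof.* The argument of $\psi_\sigma$ in (1) has law $\mathcal N(A\theta,\sigma^2I)$, and $A\theta\in\mathbb B^k$. Apply Jensen's inequality to the expectation over $g'$. ☐

### A.1. Output Perturbation (Theorem 1)

The mean has sensitivity $2/n$, and $\sigma\ge\frac{2}{n\epsilon}\sqrt{2\log(1.25/\delta)}$. Privacy follows from the Gaussian mechanism (Dwork and Roth, 2014, Theorem A.1). Utility is Lemma 1. ☐

### A.2. Sampling (Theorem 2)

Losses lie in $[0,2]$, so changing one record changes $\widehat{\mathcal L}$ by at most $2/n$. The sampling density therefore changes by a factor of at most $e^{4\beta/n}\le e^\epsilon$.

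For utility we use the usual PAC-Bayesian argument (Catoni, 2007). Let $Q_0=\mathcal N(0,\sigma^2I)$ and let $\widehat Q$ be the sampling distribution. The Donsker–Varadhan inequality and Hoeffding's lemma give
$$\mathbb E\,\mathcal L_P(h_w)\le\mathbb E_{\mathcal D}\Big[\mathbb E_{\widehat Q}\widehat{\mathcal L}+\tfrac1\beta\mathrm{KL}(\widehat Q\|Q_0)\Big]+\frac\beta{2n}.$$
The distribution $\widehat Q$ minimizes the bracket. We may thus replace it by $\mathcal N(\theta,\sigma^2I)$ for any fixed $\theta\in\mathbb B^p$. By Lemma 1, the excess risk is at most $\mathrm{Den}_\Psi(\sigma)+\frac1{2\sigma^2\beta}+\frac\beta{2n}$. Substituting $\beta$ finishes the proof. ☐

## B. Proof of the Comparison Theorem (Theorem 4)

Let $\pi$ be the law of $z$, and let $P_rF(w)=\mathbb EF(w+\sqrt r\,g)$. We begin with two lemmas.

**Lemma 2.** *For all $w$ and $r>0$, $\|\nabla\log P_rF(w)\|^2\le2B/r$.*

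*Proof.* Let $\mu$ have density $F(w+\sqrt r\,\cdot)/P_rF(w)\le e^B$ relative to $\gamma$. The gradient equals $\bar\mu/\sqrt r$, where $\bar\mu$ is the mean of $\mu$. By Jensen's inequality,
$$\|\bar\mu\|^2\le\log\int e^{\langle\bar\mu,a\rangle}d\mu(a)\le B+\tfrac12\|\bar\mu\|^2.$$
Hence $\|\bar\mu\|^2\le2B$. ☐

**Lemma 3.** *Suppose a positive function $Z(\omega,X)$ and a vector-valued function $Q(\omega,X)$ are both annihilated by $\partial_\omega+\frac12\Delta_X$. Then*
$$\big(\partial_\omega+\tfrac12\Delta_X\big)\frac{\|Q\|^2}{Z}=Z\,\big\|\nabla_X(Q/Z)\big\|^2.$$

*Proof.* It suffices to treat scalar $Q$. In the chain rule, the terms involving $(\partial_\omega+\frac12\Delta)Q$ and $(\partial_\omega+\frac12\Delta)Z$ vanish. The remaining terms sum to $Z^{-1}\|\nabla Q-(Q/Z)\nabla Z\|^2$. ☐

### B.1. The Interpolation

Under a reference expectation $\mathbb E_0$, let $G_\lambda\in\mathbb R^{k\times p}$, $W_s\in\mathbb R^p$ and $Y_t\in\mathbb R^k$ be independent standard Brownian motions. We work on the domain
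$$0\le\lambda\le1,\qquad s\ge0,\qquad 0\le t\le T,\qquad s+\lambda(1-3\eta)\le1-\eta.$$
On this domain, $r(z)=1-s-\lambda\|z\|^2$ is at least $\eta$. Define
$$L(z)=e^{\langle z,Y_t\rangle-t\|z\|^2/2}\,(P_{r(z)}F)(G_\lambda^\top z+W_s),\qquad u(z)=(\nabla\log P_{r(z)}F)(G_\lambda^\top z+W_s).$$
Lemma 2 gives $\|u(z)\|^2\le U$, where $U=2B/\eta$. Set
$$Z=\sum_z\pi(z)L(z),\qquad[\varphi]=\frac1Z\sum_z\pi(z)L(z)\varphi(z),\qquad\tilde\varphi=\varphi-[\varphi].$$
Since $\mathbb E_0L(z)=P_1F(0)=1$, the formula $\widehat{\mathbb E}X=\mathbb E_0(ZX)$ defines an expectation. We study
$$\Phi(\lambda,s,t)=\widehat{\mathbb E}\,\|[f]\|^2\in[0,1].$$

We first identify the endpoints. If $x\sim\gamma$ in (2), then $G$ is standard Gaussian, and given $G$ and $z$ the vector $x$ has law $\mathcal N(G^\top z,(1-\|z\|^2)I)$. So if $x$ has density $F$, the density of $G$ given $z$, relative to the standard Gaussian law, is $P_{1-\|z\|^2}F(G^\top z)$. This is $L(z)$ at $(1,0,0)$. Therefore
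$$\Phi(1,0,0)=\mathbb E\|f\|^2-\mathrm{mmse}(f\mid G).\tag{3}$$

At $\lambda=0$, the factor involving $F$ does not depend on $z$. It cancels from $[f]$ and has mean one. What remains is the likelihood of a Gaussian observation of $z$, so
$$\Phi(0,s,T)=\mathbb E\|f\|^2-\mathrm{mmse}(f\mid z+g/\sqrt T).\tag{4}$$

### B.2. Derivatives and Covariance Bounds

Each $L(z)$ solves the backward heat equation in each of the pairs $(\lambda,G)$, $(s,W)$ and $(t,Y)$. Its logarithmic gradients in $G$, $W$ and $Y$ are $z\otimes u$, $u$ and $z$, respectively.

We may differentiate under $\mathbb E_0$. Indeed, $\pi$ has finite support, $F$ is bounded above and away from zero, and $r(z)\ge\eta$. So all derivatives used below are continuous and bounded by a constant times $e^{\|Y_t\|}$.

Lemma 3 with $Q=Z[f]$ gives
$$\partial_\lambda\Phi=\widehat{\mathbb E}\|[\tilde f\otimes z\otimes u]\|^2,\qquad\partial_s\Phi=\widehat{\mathbb E}\|[\tilde f\otimes u]\|^2,\qquad\partial_t\Phi=\widehat{\mathbb E}\|[\tilde f\otimes z]\|^2.\tag{5}$$
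In particular, $\Phi$ is non-decreasing in each variable.

Let $C_z=[\tilde z\otimes\tilde z]$ and $C_u=[\tilde u\otimes\tilde u]$.

**Lemma 4.** *With the other two variables fixed, over any interval in the domain,*
$$\int\widehat{\mathbb E}\|C_z\|^2\,dt\le1,\qquad\int\widehat{\mathbb E}\|C_u\|^2\,ds\le4U.$$

*Proof.* Lemma 3 with $Q=Z[z]$ gives $\partial_t\widehat{\mathbb E}\|[z]\|^2=\widehat{\mathbb E}\|C_z\|^2$. The first bound follows because $\|[z]\|\le1$.

The function $L(z)u(z)=\nabla_WL(z)$ also solves the backward heat equation in $(s,W)$. Apply Lemma 3 to the pair $(Z[u],Z)$. Apply it also to each pair $(L(z)u(z),L(z))$, and average over $\pi$. We obtain
$$\partial_s\widehat{\mathbb E}\|[u]\|^2=\widehat{\mathbb E}\big\|C_u+[\nabla_Wu]\big\|^2,\qquad\partial_s\widehat{\mathbb E}\big[\|u\|^2\big]=\widehat{\mathbb E}\big[\|\nabla_Wu\|^2\big].$$
Both differentiated quantities lie in $[0,U]$, so each right side has integral at most $U$. Finally,
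$$\|C_u\|^2\le2\big\|C_u+[\nabla_Wu]\big\|^2+2\big[\|\nabla_Wu\|^2\big].$$
This gives the second bound. ☐

### B.3. A Differential Inequality

Decompose
$$z\otimes u=[z]\otimes\tilde u+z\otimes[u]+\tilde z\otimes\tilde u.$$
This writes $[\tilde f\otimes z\otimes u]$ as a sum of three tensors. Their norms $a_1,a_2,a_3$ satisfy
$$a_1^2\le(1-3\eta)\|[\tilde f\otimes u]\|^2,\qquad a_2^2\le U\|[\tilde f\otimes z]\|^2,\qquad a_3^2\le4\|C_z\|\,\|C_u\|.$$
The first two bounds are immediate. For the third, take two independent draws from the distribution defining $[\cdot]$, indexed by 1 and 2. Then
$$a_3^2=\big[\langle\tilde f_1,\tilde f_2\rangle\langle\tilde z_1,\tilde z_2\rangle\langle\tilde u_1,\tilde u_2\rangle\big]\le4\big[\langle\tilde z_1,\tilde z_2\rangle^2\big]^{1/2}\big[\langle\tilde u_1,\tilde u_2\rangle^2\big]^{1/2}=4\|C_z\|\,\|C_u\|.$$

Now use $(a_1+a_2+a_3)^2\le\frac{a_1^2}{1-\eta}+\frac2\eta(a_2^2+a_3^2)$ and $\frac{1-3\eta}{1-\eta}\le1-2\eta$. Together with (5), these give
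$$\partial_\lambda\Phi-(1-2\eta)\,\partial_s\Phi\ \le\ \frac2\eta\Big(U\,\partial_t\Phi+4\,\widehat{\mathbb E}\big(\|C_z\|\,\|C_u\|\big)\Big).\tag{6}$$

Draw $(s_0,t)$ uniformly from $[0,\eta]\times[0,T]$, and follow the path
$$s(\lambda)=s_0+(1-2\eta)(1-\lambda),\qquad0\le\lambda\le1.$$
This path stays in the domain. The left side of (6) is the derivative of $\Phi$ along it.

Fix $\lambda$. The average of $\partial_t\Phi$ over $(s_0,t)$ is at most $1/T$. By Cauchy–Schwarz and Lemma 4, the average of $\widehat{\mathbb E}(\|C_z\|\|C_u\|)$ is at most $\sqrt{1/T}\sqrt{4U/\eta}$. Integrating over $\lambda$ gives
$$\mathbb E_{s_0,t}\big(\Phi(1,s_0,t)-\Phi(0,s(0),t)\big)\le\frac1{\eta^2}\Big(\frac{4B}T+16\sqrt{\frac{2B}T}\Big)\le\frac{27}{\eta^2}\sqrt{\frac BT}.$$
By monotonicity, $\Phi(1,0,0)\le\Phi(1,s_0,t)$ and $\Phi(0,s(0),t)\le\Phi(0,s(0),T)$. The theorem follows from (3) and (4). ☐

## C. Proof of the Lower Bound (Theorem 3)

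Fix an $(\epsilon,\delta)$-private algorithm for either problem, and let $\mathcal R$ be its worst-case risk. Put $\sigma_0=\eta^7/(3\sqrt{I_*})$.

Set $N=\lceil4n\epsilon/\log(1/\delta)\rceil$, or $N=1$ if $\delta=0$. Define
$$M=e^{2n\epsilon/N},\qquad\tau^2=2\log(NM/\eta^2),\qquad q=e^{-\tau^2/2}=\frac{\eta^2}{NM}.$$

If $N=1$, then $N^2\tau^2=4n\epsilon+4\log(1/\eta)$. If $N\ge2$, then $N\le8n\epsilon/\log(1/\delta)\le n$, and so $2\log(N/\eta^2)\le\log(1/\delta)$. In that case
$$N^2\tau^2\le4n\epsilon N+N^2\log(1/\delta)\le\frac{96(n\epsilon)^2}{\log(1/\delta)}.$$
Since $\eta\le1/8$, in both cases
$$N^2\tau^2\le2I_*/\eta^2.\tag{7}$$

### C.1. The Hard Instance

**Lemma 5.** *There are a finitely supported law $\pi$ with $\|z\|^2\le1-3\eta$ and labels $y(z)\in\mathbb B^m$ with $\|y(z)-\Psi(z)\|\le3\eta$ that have the following property. Every estimator of $y(z)$ from $z+\sigma_0g$ has expected error at least $\mathrm{Den}_\Psi(\sigma_0)-\eta$.*

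*Proof.* The loss is at most 2, and
$$\mathrm{TV}\big(\mathcal N(z,\sigma_0^2I),\mathcal N(z',\sigma_0^2I)\big)\le\|z-z'\|/(2\sigma_0).$$
So the risk of any denoiser is $(1+1/\sigma_0)$-Lipschitz in $z$. Restricting $z$ to a sufficiently fine finite net of $\mathbb B^k$ therefore lowers the minimax risk by at most $\eta$.

By the minimax theorem for a finite parameter set, some prior on the net has Bayes risk at least $\mathrm{Den}_\Psi(\sigma_0)-\eta$. Draw $z_0$ from it, and put $z=\sqrt{1-3\eta}\,z_0$ and $y(z)=\Psi(z_0)$. Shrinking the signal is equivalent to increasing the noise, so the Bayes risk does not decrease. ☐

Let $v,\xi_1,\dots,\xi_N$ be independent standard Gaussian vectors in $\mathbb R^p$, and set
$$x_j=\sqrt{1-\eta^2}\,v+\eta\,\xi_j,\qquad\theta_j=\frac{x_j}{\max(\sqrt p,\|x_j\|)},\qquad A(x,z)=\frac{G(x,z)}{\max(\sqrt p,\|G(x,z)\|_{op})}.$$
Each use of $A(x,z)$ takes a fresh matrix $\Gamma$. Draw $J_1,\dots,J_n$ independently and uniformly from $\{1,\dots,N\}$.

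- For release, record $i$ is $\theta_{J_i}$.
- For learning, record $i$ is $(A(x_{J_i},z_i),y(z_i))$, with independent $z_i\sim\pi$. Given $x_1,\dots,x_N$, these records are i.i.d. from a distribution $P$.

Let $h$ be the output of the algorithm. For a fresh $z\sim\pi$, define
$$\mathrm{Err}=\mathbb E\|h(A(x_1,z))-y(z)\|.$$

**Lemma 6.** $\mathrm{Err}\le\mathcal R+10\eta$.

*Proof.* Fix $j$ and $z$, and write $G=G(x_j,z)$ and $A=A(x_j,z)$. The vector $Gx_j/p$ is an average of $p$ independent vectors, each with mean $z$ and total variance $k+\|z\|^2$. The matrix $G$ is standard Gaussian, so $\mathbb E\|G\|_{op}\le\sqrt p+\sqrt k$ and $\mathrm{Var}\|G\|_{op}\le1$. Hence
$$\mathbb E\Big\|\frac{Ax_j}{\sqrt p}-z\Big\|\le\mathbb E\Big\|\frac{Gx_j}p-z\Big\|+\mathbb E\Big(\frac{\|G\|_{op}}{\sqrt p}-1\Big)_+\le\sqrt{\frac{k+1}p}+\frac{\sqrt k+1}{\sqrt p}\le4\eta.$$
Also, $\mathbb E\|\theta_l-x_j/\sqrt p\|\le p^{-1/2}+\sqrt2\,\eta\le3\eta$ for all $l$. So if $\theta$ is either $\theta_1$ or the mean $\frac1n\sum_i\theta_{J_i}$, then
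$$\mathbb E\|\Psi(A(x_j,z)\theta)-y(z)\|\le3\eta+4\eta+3\eta=10\eta.$$

For release, the claim now follows from the triangle inequality. For learning, exchangeability of the $x_j$ gives $\mathrm{Err}=\mathbb E\mathcal L_P(h)$, while the comparator $\theta_1$ has expected risk at most $10\eta$. ☐

### C.2. Privacy Limits the Information about $x_1$

**Lemma 7.** *Let $E(v,h)\subseteq\mathbb R^p$ be a measurable family of sets with $\gamma(E(v,h))\le q$. Then $\Pr[\xi_j\in E(v,h)]\le4\eta^2/N$ for every $j$.*

*Proof.* Condition on $J_1,\dots,J_n$, and let $K$ be the number of indices equal to $j$. Replace those $K$ records by a fixed record, and call the resulting output $h'$. The pair $(v,h')$ is independent of $\xi_j$. By group privacy, the conditional probability in question is at most $e^{\epsilon K}q+Ke^{\epsilon K}\delta$.

Since $K\sim\mathrm{Bin}(n,1/N)$ and $\epsilon\le1$, we have $\mathbb Ee^{\epsilon K}\le M$ and $\mathbb EKe^{\epsilon K}\le3nM/N$. By the choice of $N$, $M\delta\le\sqrt\delta\le\eta^2/n$. The total is at most $\eta^2/N+3\eta^2/N$. ☐

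The next lemma is a fingerprinting bound for non-linear tests. Its key feature is that the rare event allowed by $\delta$ contributes no factor depending on $p$.

**Lemma 8.** *Let $R=N\tau/\eta^2$, and let $\phi_h:\mathbb R^p\to[0,R]$ be a measurable family of 1-Lipschitz functions. Then*
$$\mathbb E\Big(\phi_h(v)-\int\phi_h\,d\gamma\Big)\le2\eta R.$$

*Proof.* Let $T_a\phi(v)=\mathbb E\phi(e^{-a}v+\sqrt{1-e^{-2a}}\,g)$ be the Ornstein–Uhlenbeck semigroup. Put $V_h=\int_0^\infty\nabla T_a\phi_h\,da$. The generator is $\Delta-v\cdot\nabla$, so
$$\langle V_h(v),v\rangle-\operatorname{div}V_h(v)=\phi_h(v)-\int\phi_h\,d\gamma.\tag{8}$$

We have $\|\nabla T_a\phi_h\|\le e^{-a}$, and so $\|V_h\|\le1$. Gaussian integration by parts gives
$$\nabla^2T_a\phi_h(v)=\frac{e^{-2a}}{\sqrt{1-e^{-2a}}}\;\mathbb E\Big(\nabla\phi_h\big(e^{-a}v+\sqrt{1-e^{-2a}}\,g\big)\,g^\top\Big).$$
By Bessel's inequality, the last expectation has Frobenius norm at most one. Its prefactor integrates to one over $a$. Thus $\|\nabla V_h\|\le1$.

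Given $x_1,\dots,x_N$ and $h$, the vector $v$ has law $\mathcal N(\bar v,\kappa^{-1}I)$, where
$$\kappa=1+\frac{N(1-\eta^2)}{\eta^2},\qquad\bar v=\frac{\sqrt{1-\eta^2}}{\kappa\eta^2}\sum_jx_j.$$
Define the score $\zeta=\frac{\sqrt{1-\eta^2}}\eta\sum_j\xi_j$. Direct substitution shows that $\zeta=v-\kappa(v-\bar v)$. By (8),
$$\langle V_h(v),\zeta\rangle=\phi_h(v)-\int\phi_h\,d\gamma-X,\qquad X=\kappa\langle V_h(v),v-\bar v\rangle-\operatorname{div}V_h(v).\tag{9}$$
Integration by parts under the conditional law of $v$ gives
$$\mathbb EX=0,\qquad\mathbb EX^2=\kappa\,\mathbb E\|V_h\|^2+\mathbb E\operatorname{tr}\big((\nabla V_h)^2\big)\le\kappa+1\le4N/\eta^2.$$

Let $\mathcal B$ be the event that $\langle V_h(v),\xi_j\rangle>\tau$ for some $j$. Since $\|V_h\|\le1$, Lemma 7 and a union bound give $\Pr(\mathcal B)\le4\eta^2$.

Outside $\mathcal B$, we have $\langle V_h(v),\zeta\rangle\le N\tau/\eta=\eta R$. On $\mathcal B$, equation (9) bounds the same quantity by $R+|X|$. Therefore
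$$\mathbb E\Big(\phi_h(v)-\int\phi_h\,d\gamma\Big)=\mathbb E\langle V_h(v),\zeta\rangle\le\eta R+4\eta^2R+4\sqrt N\le(\eta+8\eta^2)R\le2\eta R.$$
☐

**Lemma 9.** *Let $H=2N^2\tau^2/\eta^6$. If $K_h\subseteq\mathbb R^p$ is a measurable family of sets with $\gamma(K_h)\le e^{-H}$, then $\Pr[x_1\in K_h]\le4\eta$.*

*Proof.* Let $\mu_v=\mathcal N(\sqrt{1-\eta^2}\,v,\eta^2I)$ be the law of $x_1$ given $v$. Define the open set $K_h'=\{v:\mu_v(K_h)>q\}$. Lemma 7 gives
$$\Pr[x_1\in K_h,\ v\notin K_h']\le4\eta^2.$$

Let $R$ be as in Lemma 8. If $\|v-v'\|\le R$, Cauchy–Schwarz gives $\mu_v(K_h)^2\le e^{R^2/\eta^2}\mu_{v'}(K_h)$. So every $v'$ at distance less than $R$ from $K_h'$ satisfies $\mu_{v'}(K_h)\ge q^2e^{-R^2/\eta^2}$.

We also have $\int\mu_{v'}(K_h)\,d\gamma(v')=\gamma(K_h)$ and $H=2R^2/\eta^2$. By Markov's inequality, the set of such $v'$ has Gaussian measure at most
$$\exp(-H+\tau^2+R^2/\eta^2)\le e^{-\tau^2}\le\eta.$$

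Apply Lemma 8 to $\phi_h(v)=(R-\mathrm{dist}(v,K_h'))_+$, taken to be zero if $K_h'$ is empty. This function equals $R$ on $K_h'$, and $\int\phi_h\,d\gamma\le\eta R$. Hence $\Pr[v\in K_h']\le3\eta$. Finally, $3\eta+4\eta^2\le4\eta$. ☐

### C.3. Completing the Proof

**Bounded posterior densities.** Let $\nu_h$ be the conditional law of $x_1$ given $h$. Take the Lebesgue decomposition of the joint law of $(h,x_1)$ relative to the product of its marginals. Let $\rho_h$ be the density of the absolutely continuous part.

Let $K_h$ be the union of $\{\rho_h>e^H\}$ and a $\gamma$-null set carrying the singular part. Then $\gamma(K_h)\le e^{-H}$, so Lemma 9 gives $\mathbb E\nu_h(K_h)\le4\eta$. Define
$$F_h=(1-\eta)\rho_h\mathbf 1_{K_h^c}+b_h,\qquad b_h=1-(1-\eta)\nu_h(K_h^c).$$
This is a probability density relative to $\gamma$, and
$$\eta\le F_h\le e^H+1,\qquad\mathbb E\,\mathrm{TV}(\nu_h,F_h\gamma)\le\mathbb Eb_h\le5\eta.$$
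The loss is at most 2. So replacing $\nu_h$ by $F_h\gamma$ changes $\mathrm{Err}$ by at most $10\eta$.

Each $F_h$ satisfies the hypothesis of Theorem 4 with $B=2H$. By (7), $B\le8I_*/\eta^8$. Take $T=\sigma_0^{-2}=9I_*/\eta^{14}$. The error term in Theorem 4 is then at most $27\eta$.

**From squared error to distance.** The square root of the Euclidean distance embeds isometrically in a Hilbert space (Schoenberg, 1938). Apply this to the finite set consisting of $0$ and the labels. We obtain a Euclidean-valued function $f$ with
$$\|f(z)-f(z')\|^2=\|y(z)-y(z')\|,\qquad\|f(z)\|^2=\|y(z)\|\le1.$$

For an observation $O$, let $r(O)$ be the Bayes risk for estimating $y(z)$ in Euclidean distance. Let $z,z'$ be independent draws from the posterior given $O$. Then
$$r(O)\le\mathbb E\|y(z)-y(z')\|\le2r(O).$$
The first inequality uses $y(z')$ as an estimator, and the second is the triangle inequality. The middle term equals $2\,\mathrm{mmse}(f\mid O)$. Hence
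$$r(O)/2\le\mathrm{mmse}(f\mid O)\le r(O).$$

**Conclusion.** Fix $h$, and let $x$ have density $F_h$. The prediction $h(A(x,z))$ is a function of $G=G(x,z)$. By Theorem 4 and Lemma 5, its expected error is at least
$$\mathrm{mmse}(f\mid G)\ \ge\ \tfrac12\,r(z+\sigma_0g)-27\eta\ \ge\ \tfrac12\mathrm{Den}_\Psi(\sigma_0)-28\eta.$$
Averaging over $h$ gives $\mathrm{Err}\ge\frac12\mathrm{Den}_\Psi(\sigma_0)-38\eta$. By Lemma 6, $\mathcal R\ge\frac12\mathrm{Den}_\Psi(\sigma_0)-48\eta$. ☐

## D. Proofs for Section 6

### D.1. Characterization (Theorem 5)

**(a) implies (b).** Fix $\alpha\in(0,1]$ and put $\eta=\alpha/50$. Choose $n\ge\eta^{-4}$ such that the supremum in (a) is at most $\alpha$. Then $\delta_n\le\eta^4/n^2$. For each $\Psi\in\mathcal F$, apply Theorem 3 with $p\ge k/\eta^2$. It gives $\mathrm{Den}_\Psi(\sigma_0)\le4\alpha$, where $\sigma_0$ does not depend on $\Psi$.

**(b) implies (a).** Apply Theorem 2 with $\sigma=n^{-1/4}$.

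**(b) implies (c).** Choose $\sigma$ with $\mathrm{Den}_\Psi(\sigma)\le\alpha/2$ for all $\Psi\in\mathcal F$. The function $z\mapsto\mathbb E\psi_\sigma(z+\sigma g)$ is within $\alpha/2$ of $\Psi$ on $\mathbb B^k$. Let $\mathrm{He}_r$ be the $r$-th Hermite tensor. The Hermite generating function gives
$$\mathbb E\psi_\sigma(z+\sigma g)=\sum_{r\ge0}c_r(z^{\otimes r}),\qquad c_r=\frac{\mathbb E\big(\psi_\sigma(\sigma g)\otimes\mathrm{He}_r(g)\big)}{r!\,\sigma^r}.$$
By Parseval's identity, $\sum_rr!\,\sigma^{2r}\|c_r\|^2\le1$. So $\|c_r\|\le\sigma^{-r}/\sqrt{r!}$. This bound is summable and does not depend on $\Psi$. Truncate the series where its tail is at most $\alpha/2$.

**(c) implies (b).** By sufficiency of the Gaussian sample mean, one observation $z+\sigma g$ can be randomized into $d$ independent observations $w_1,\dots,w_d\sim\mathcal N(z,d\sigma^2I)$. Use the estimator $\sum_{r\le d}c_r(w_1\otimes\dots\otimes w_r)$.

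The tensor $w_1\otimes\dots\otimes w_r$ has mean $z^{\otimes r}$ and covariance
$$(zz^\top+d\sigma^2I)^{\otimes r}-(zz^\top)^{\otimes r}.$$
This covariance has operator norm at most $(1+d\sigma^2)^r-1$. Hence
$$\mathrm{Den}_\Psi(\sigma)\le\alpha+d\Lambda\sqrt{(1+d\sigma^2)^d-1}.$$
Let $\sigma\to0$ and then $\alpha\to0$. ☐

### D.2. Pooling Operations (Proposition 1)

**Upper bounds.** Write $w=z+\sigma g$. For max pooling, the estimator $\|w\|_\infty$ has error at most $\sigma\sqrt{2\log(2k)}$. For Euclidean pooling, $\sqrt{(\|w\|^2-k\sigma^2)_+}$ has error at most $(4\sigma^2+2k\sigma^4)^{1/4}$. For ReLU pooling, substituting $w$ for $z$ gives error at most $\sigma\sqrt k$.

**Lower bounds for max and Euclidean pooling.** We test $z=0$ against a prior on which $\Psi(z)=1$. With $S=\sigma^{-2}$, the $\chi^2$-divergence between the observations is $\mathbb Ee^{S\langle z,z'\rangle}-1$, where $z,z'$ are independent draws from the prior.

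For a uniform basis vector, this equals $(e^S-1)/k$. For a uniform point of $\{\pm k^{-1/2}\}^k$, it is at most $e^{S^2/(2k)}-1$. Take $S=\frac12\log k$ and $S=\frac12\sqrt k$, respectively. The total variation distance is then at most $1/2$, so the risk is at least an absolute constant.

**Lower bound for ReLU pooling.** Let $\varrho$ be the probability density proportional to $(\sin(\pi a/4)/a)^4$. Its characteristic function $\widehat\varrho$ is non-negative and supported on $[-\pi,\pi]$.

Let $\mu_0$ and $\mu_1$ put mass $\varrho(a)$ at each point $a$ of $\mathbb Z$ and of $\mathbb Z+\frac12$, respectively. Poisson summation gives
$$\widehat\mu_0(\omega)=\sum_j\widehat\varrho(\omega+2\pi j),\qquad\widehat\mu_1(\omega)=\sum_j(-1)^j\,\widehat\varrho(\omega+2\pi j).$$
Thus both are symmetric probability measures with finite variance. Their characteristic functions agree on $[-\pi,\pi]$, and $\widehat\mu_0\ge\widehat\mu_1$, with strict inequality on an interval. The identity
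$$\mathbb E|X|=\frac2\pi\int_0^\infty\frac{1-\mathbb E\cos(\omega X)}{\omega^2}\,d\omega$$
then shows that $\mathbb E\max(X,0)$ differs between $\mu_0$ and $\mu_1$ by a positive constant.

Convolve both measures with $\mathcal N(0,s^2)$, where $s\ge1$. By Fourier inversion, the two densities differ by $O(e^{-4s^2})$ at every point. Both have variance $O(s^2)$. Splitting the line at $|a|=e^{2s^2}$ and using Chebyshev's inequality bounds their total variation distance by $O(e^{-s^2})$. With $s^2=2\log k$, their $k$-fold products are at distance $O(1/k)$.

Now let $z=(X_1,\dots,X_k)/(C\sqrt k)$, with the $X_i$ drawn i.i.d. from $\mu_0$ or from $\mu_1$. Choose the constant $C$ so that $C^2$ exceeds both variances. By the law of large numbers, $z\in\mathbb B^k$ with probability tending to one, and $\Psi(z)$ converges to two different constants under the two priors.

Condition both priors on $\mathbb B^k$. At noise level $\sigma=s/(C\sqrt k)$, the two laws of the observation are still at total variation distance $o(1)$. Hence $S_\Psi(\alpha)=\Omega(k/\log k)$ for every sufficiently small fixed $\alpha$. ☐
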